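# Taught to Collude: Designed Training Schedules Lead $Q$-Learning Firms from a Zero Table to Subgame Perfect Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ firms that run independent softmax $Q$-learning with one-period memory in a repeated pricing game with positive profits. The firms start from the all-zero table and share only a deterministic schedule of learning rates and temperatures. We construct schedules that depend on the numbers of firms and prices, but not on demand, costs or discount factors. Under them, with probability tending to one, the firms learn grim trigger strategies that support the price profile maximizing the lowest profit. The assumptions cover generic symmetric logit markets in which the monopoly price is not a static equilibrium; there the selected profile is the monopoly price. If the firms are patient, the learned strategies are subgame perfect and survive unbounded experimentation, and the tables converge to the true action values. We also show that in a generic market every strict one-memory subgame perfect equilibrium is learned, with probability arbitrarily close to one, under a schedule tailored to that market. The schedules are engineered, long and require very high numerical precision.

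## 1 Introduction

In the simulations of Calvano et al. (2020), $Q$-learning firms raise prices and retaliate against price cuts. Chica, Guo and Lerman (2025), henceforth CGL, study this behavior theoretically for $n$ firms and any finite price grid. They prove that softmax $Q$-learners who start from the zero table lock in a collusive price with positive probability. With $m+1$ prices their lower bound is at most $(m+1)^{-2n}$, and it comes from a path on which no firm ever undercuts. Punishment enters their analysis as a hypothesis on the learned table. Three questions remain:

1. Can collusion be nearly certain, and at which price?
2. Can learning produce the punishments, and an equilibrium that withstands unbounded experimentation?
3. How much can be controlled by a software vendor who chooses only learning rates and temperatures?

We answer them in the repeated-game model of CGL, without changing the algorithm or its initial table. Throughout, profits are positive and one price profile $p^C$ maximizes the lowest profit. When joint profit has a unique maximizer and the firms share it equally, $p^C$ is that monopoly profile.

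First, if the learning rate and the temperature grow geometrically at a suitable rate and ratio until experimentation ends, the firms lock in $p^C$ with probability close to one (Theorem 1). This result says nothing about punishment.

Second, there are schedules, depending only on $n$ and $m$, under which the firms learn a grim trigger policy that supports $p^C$ (Theorem 2). We assume that strict static equilibria exist and are worse than $p^C$ for every firm, and that a best response always earns more than half of any rival's current profit. For patient firms, experimentation can then continue forever. Every deviation is tried infinitely often and valued correctly, and the long-run frequency of $p^C$ is one.

Third, in a generic market, a vendor who knows the profit functions can teach any one-memory policy other than a single cycle through all price profiles (Theorem 3). This includes every strict one-memory subgame perfect equilibrium (SPE). A version for symmetric markets covers policies in which the firms charge a common price.

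The schedules in Theorems 2 and 3 are far from those used in practice. The theorems show what the algorithm can be made to learn, not what it learns under default settings.

### Related Literature

Calvano et al. (2023) distinguish genuine collusion, which rests on punishment, from spurious collusion, which rests on a failure to learn. Abada and Lambin (2023) and Lopes de Moraes and De-Losso (2026) question whether simulated collusion is genuine.

The closest convergence theorem is that of Ashkenazi-Golan et al. (2026). They show that independent $\varepsilon$-greedy $Q$-learners keep a strict finite-recall SPE with high probability when their initial tables are near its action values. Their schedules are conventional, and they allow longer recall and imperfect monitoring. Our results obtain high probability from a table that carries no information about the equilibrium.

In the prisoner's dilemma, Bertrand et al. (2025) prove cooperation for learners who share an optimistic table. Liu, Xu and Zhao (2026) give conditions under which cooperation has positive limiting frequency for independent learners with memory. Dolgopolov (2024) and Xu and Zhao (2026) treat learners without memory. We know of no earlier result in which unmodified independent $Q$-learning reaches a collusive SPE with probability near one from an uninformative table, for $n$ firms and an arbitrary grid.

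Global convergence and selection are known for rules built for the purpose (Foster and Young, 2006; Marden et al., 2009; Pradelski and Young, 2012; Marden, Young and Pao, 2014; Arslan and Yüksel, 2017). Wang and Wu (2026) obtain max–min selection, and collusion in Cournot games, from a hypothesis-testing rule. We borrow two ideas from this literature: payoff-dependent experimentation selects among outcomes, and a random search can be stopped by a test. Our problem is to obtain such tests from two numerical sequences that are common to all firms and cannot react to play.

Our comparison of exponentially rare events is a device from probabilistic automata (Freivalds, 1981; Gimbert and Oualhadj, 2010). Near the zero table, $Q$-learning resembles the cumulative reinforcement of Roth and Erev (1995), and growing rates act as forgetting, as in Li and Arora (2020). Carissimo et al. (2025) argue from simulations that collusion is orchestrated through hyperparameters. Theorem 3 shows how far such orchestration can go.

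### Structure of the Rest of the Paper

Section 2 presents the model. Sections 3–5 answer the three questions in order. Section 6 discusses policy and Section 7 concludes. Appendix A contains the proofs.

## 2 A Model of $Q$-Learning with a Common Schedule

**Markets.** There are $n\ge2$ firms and a set $A$ of $m+1\ge2$ prices. Let $N=(m+1)^n$ be the number of price profiles. A *market* specifies profits $\pi^i:A^n\to\mathbb R$ and discount factors $\delta_i\in(0,1)$. It is *symmetric* if permuting the firms' prices permutes their profits in the same way. Write $\underline\pi$ and $\bar\pi$ for the smallest and largest profit, and $x(p)=\min_i\pi^i(p)$.

**Assumption 1.** $\underline\pi>0$, and $x$ has a unique maximizer $p^C\in A^n$.

Put $\Delta=x(p^C)-\max_{p\ne p^C}x(p)>0$.

**Policies.** The state is the previous price profile. A *policy* is a map $w:A^n\to A^n$, where $w^i(s)$ is firm $i$'s price at state $s$. A *cycle* of $w$ is a set that $w$ permutes cyclically, possibly a single fixed point. The values of $w$ are
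$$V_w^i(s)=\pi^i(w(s))+\delta_iV_w^i(w(s)),\qquad Q_w^i(s,a)=\pi^i(a,w^{-i}(s))+\delta_iV^i_w(a,w^{-i}(s)).$$

**Solution Concept.** The policy $w$ is a *strict SPE* with margin $\gamma>0$ if $V_w^i(s)-Q_w^i(s,a)\ge\gamma$ whenever $a\ne w^i(s)$. By the one-shot deviation principle, no history-dependent deviation is then profitable after any history.

**Learning.** A *schedule* is a deterministic sequence of learning rates $\alpha_t\in(0,1)$ and temperatures $\beta_t>0$.

**Algorithm 1** (softmax $Q$-learning from the zero table). Set $Q_1^i\equiv0$ and take any $p_0$. At time $t\ge1$, with $s_t=p_{t-1}$, each firm independently draws $p_t^i=a$ with probability proportional to $\exp(Q_t^i(s_t,a)/\beta_t)$. It then updates one entry, as in Watkins and Dayan (1992):
$$Q_{t+1}^i(s_t,p^i_t)=(1-\alpha_t)Q_t^i(s_t,p^i_t)+\alpha_t\Big[\pi^i(p_t)+\delta_i\max_aQ_t^i(p_t,a)\Big].\tag{1}$$

Experimentation *stops at $T$* if, for $t\ge T$, each firm instead charges a maximizer of $Q^i_t(s_t,\cdot)$ and continues to update. This is the bounded experimentation of CGL. All results hold for every $p_0$.

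A table *induces* $w$ if $w^i(s)$ is the unique maximizer of $Q^i(s,\cdot)$ for all $i$ and $s$. A schedule is *persistent* if $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and $\beta_t\to0$. When experimentation never stops, we say that the firms *learn $w$ from time $T$* if:

- $Q_t$ induces $w$ for every $t\ge T$;
- every entry is updated infinitely often; and
- $Q_t\to Q_w$.

## 3 Selection of the Collusive Price

**Theorem 1** (Geometric warm-up). *Let Assumption 1 hold. Fix $T\ge3$, $\alpha\in(0,1)$, $\lambda>0$ and $r\ge1+4(n+1)\bar\pi/\Delta$. For $t<T$ let*
$$\alpha_t=\alpha\, r^{\,t-T+1},\qquad \beta_t=\frac{\alpha_t}{r\lambda},$$
*and let experimentation stop at $T$. Then $p_t=p^C$ for all $t\ge T-2$ with probability at least*
$$1-6nmN^2e^{-\lambda\Delta/2}-\exp\Big(-\Big\lfloor\frac{T-2}{3}\Big\rfloor\frac{e^{-\lambda x(p^C)}}{2N^2}\Big).$$

In a fixed market, an error probability $\varepsilon$ is thus achieved with $T$ polynomial in $1/\varepsilon$.

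Under this schedule only the latest update matters. A profile that has just been played twice is repeated until some firm leaves it, and the firm with the lowest profit is the most likely to leave. Because the state is public, that departure sends every firm to a state at which its table is nearly flat, so all firms search together. The profile that lasts longest is $p^C$.

## 4 Emergence of Reward and Punishment

**Assumption 2.**

(i) The one-stage game has a strict Nash equilibrium, and every strict Nash equilibrium $p^*$ satisfies $\pi^i(p^*)<\pi^i(p^C)$ for all $i$.

(ii) $\max_a\pi^j(a,p^{-j})>\frac12\pi^i(p)$ for all firms $i,j$ and all profiles $p$.

Part (ii) holds under standard symmetric demand, because firm $j$ can match firm $i$'s price. Barring ties, Assumptions 1 and 2 hold for symmetric logit demand on any grid above cost, unless the monopoly price is itself a static equilibrium (Appendix A.7).

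For a strict Nash equilibrium $p^*$, the *grim trigger policy* is $w(p^C)=p^C$ and $w(s)=p^*$ for $s\ne p^C$. Define
$$g(p^*)=\min_{i,\ a\ne p^{C,i}}\Big[\frac{\pi^i(p^C)-\delta_i\pi^i(p^*)}{1-\delta_i}-\pi^i(a,p^{C,-i})\Big],\qquad \phi(p^*)=\sum_i\big[\pi^i(p^*)-\pi^i(p^{C,i},p^{*,-i})\big].$$
The inequality $g>0$ is the usual discounting condition for grim trigger, in strict form. The number $\phi$ adds up the losses from returning alone to the collusive price during a punishment. As the discount factors tend to one, $g\to\infty$ while $\phi$ is unchanged.

**Theorem 2** (Genuine collusion without knowledge of the market). *For every $n$ and $m$ there are persistent schedules $(\alpha^k_t,\beta^k_t)_{t\ge1}$ and times $T_k$, depending only on $n$, $m$ and $k$, with the following property. In every market satisfying Assumptions 1 and 2, the statements below hold with probability tending to one as $k\to\infty$.*

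*(a) $p_{T_k-1}=p^C$, and $Q_{T_k}$ induces the grim trigger policy $w$ for some strict Nash equilibrium. If experimentation stops at $T_k$, the table induces $w$ and the firms charge $p^C$ forever.*

*(b) Suppose that experimentation never stops and $g(p^*)>0$ for every strict Nash equilibrium $p^*$. Then $w$ is a strict SPE, and the firms learn $w$ from time $T_k$.*

*(c) If moreover $g(p^*)>\phi(p^*)$ for every such $p^*$, then the fraction of periods with $p_t=p^C$ tends to one.*

Under (b), collusion does not rest on ignorance. Each firm undercuts infinitely often, observes the punishment, and learns exactly what undercutting is worth.

The proof keeps the table very close to zero for a long time. Updates made with learning rates of different orders of magnitude then occupy separate scales, and the temperature determines which scales the firms respond to. Theorem 1 stores $p^C$ at the largest scale, where it acts as an absorbing state. The probability of avoiding that state for many periods depends on the rest of the policy, so the schedule can test the policy without observing it.

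One test continues a random search until all other states prescribe the same profile. A second test discards that profile unless it is a strict Nash equilibrium. The obstacle in the second test is that profitable firms experiment less. Two simultaneous experiments at a Nash equilibrium can be more likely than one experiment at a more profitable profile. We overcome this by making the number of tests of a profile proportional to the time for which the firms keep it.

## 5 Strategies That Can Be Taught

We now let the schedule depend on the market, and treat two cases together.

- In the *general case*, each profile forms its own *class*, and every policy is *admissible*.
- In the *symmetric case*, the market is symmetric and a class consists of the permutations of a profile. A policy is admissible if $w(s)$ depends only on the class of $s$ and gives all firms the same price.

Some restriction is needed in the symmetric case. From a symmetric $p_0$, a policy and its image under a relabeling of the firms are equally likely to be learned.

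Let $\mu^i(a)$ be the average of $\pi^i(a,p^{-i})$ over all $p^{-i}$, and let $\mu(p)=\sum_i\mu^i(p^i)$.

**Assumption 3** (Genericity). If $p$ and $p'$ lie in different classes, then $\mu(p)\ne\mu(p')$, and $\sum_{i\in I}\pi^i(p)\ne\sum_{i\in I'}\pi^i(p')$ for all nonempty sets of firms $I,I'$.

This removes finitely many hyperplanes from the space of profit functions, or of symmetric profit functions in the symmetric case.

**Theorem 3** (The schedule determines the policy). *Let Assumptions 1 and 3 hold. Let $w$ be admissible, and let $C$ be a cycle of $w$ that omits some profile (in the symmetric case, some profile with equal prices). For every $\varepsilon>0$ there are a persistent schedule and a time $T$ such that the following hold with probability at least $1-\varepsilon$.*

*(a) $Q_T$ induces $w$ and $p_{T-1}\in C$. If experimentation stops at $T$, the table induces $w$ and prices follow $C$ forever.*

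*(b) If $w$ is a strict SPE and experimentation never stops, the firms learn $w$ from time $T$.*

**Corollary 1.** *In the general case, under Assumptions 1 and 3, every strict one-memory SPE is learned from the zero table, with probability arbitrarily close to one, under some persistent schedule.*

Indeed, if $w$ is a strict SPE, each $w(s)$ is a strict Nash equilibrium of the game with payoffs $\pi^i+\delta_iV_w^i$. Two such equilibria cannot differ in exactly one coordinate. Hence $w$ is not onto, and Theorem 3 applies.

Theorem 3(a) covers the naive, grim trigger and increasing policies of CGL. It also covers price cycles and permanent competition.

## 6 Policy Implications

CGL note that design choices may be made by one vendor who serves competing firms. Our results show that the schedule alone can carry a complete collusive arrangement. An auditor could confirm that each firm runs textbook $Q$-learning, starts from a blank table, and sees only its own profits and public prices. By Theorem 3, these findings put almost no restriction on the outcome in a generic market. By Theorem 2, it is also not enough to confirm that the vendor had no information about demand or costs. An audit must therefore examine the schedule, the learned table or the resulting conduct.

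## 7 Conclusion

Under the assumptions stated above, independent $Q$-learners who start from the zero table can be led, with probability close to one:

1. to the profile that maximizes the lowest profit, by a geometric warm-up;
2. to grim trigger collusion at that profile, by a schedule that does not depend on demand or costs; and
3. to any strict one-memory SPE of a generic market, by a schedule that does.

The proofs use synchronized schedules, deterministic positive profits and exact arithmetic. Positive profits exclude homogeneous Bertrand competition. The learning rates span very many orders of magnitude, and we give no useful bound on the training time in Theorems 2 and 3. It remains open how much of this control survives when learning rates must be nonincreasing.

## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $\zeta=\bar\pi/(r-1)\le\Delta/(4n+4)$, $x_1=x(p^C)$ and $x_2=x_1-\Delta$. By (1), entries are nonnegative and the largest entry grows by at most $\alpha_t\bar\pi$ at time $t$. For $t<T$, every entry of $Q_t$ is therefore at most $\alpha_t\zeta$. Applying (1) again,
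$$0\le Q^i_{t+1}(s,a)/\alpha_t-\pi^i(p_t)\,\mathbf 1\{s=p_{t-1},\,a=p_t^i\}\le\zeta.\tag{A1}$$
For $t+1<T$ we have $\beta_{t+1}=\alpha_t/\lambda$. So all softmax weights at time $t+1$ lie in $[1,e^{\lambda\zeta}]$, with one exception: if $p_t=p_{t-1}$, the weight of $p^i_t$ has the extra factor $e^{\lambda\pi^i(p_t)}$.

Call $t$ *good* if $p_t=p_{t-1}=p^C$. If $t$ is good, then $t+1$ fails to be good with probability at most $b=nm\,e^{-\lambda(x_1-\zeta)}$.

If $t$ is not good, then $p_{t+1}\ne p_t$ with probability at least $\frac12e^{-\lambda(x_2+\zeta)}$, as one sees by considering a firm with the lowest profit at $p_t$. Each of the next two profiles then equals $p^C$ with conditional probability at least $N^{-1}e^{-n\lambda\zeta}$. So $t+3$ is good with probability at least $a=e^{-\lambda(x_2+(2n+1)\zeta)}/(2N^2)$.

The probability $z_t$ that $t$ is not good thus satisfies $z_{t+3}\le(1-a)z_t+3b$. Hence
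$$z_{T-1}\le(1-a)^{\lfloor(T-2)/3\rfloor}+3b/a.$$
Here $a\ge e^{-\lambda x_1}/(2N^2)$ and $3b/a\le6nmN^2e^{-\lambda\Delta/2}$.

If $T-1$ is good, (A1) gives $Q^i_T(p^C,p^{C,i})\ge\alpha x_1>\alpha\zeta$, while the other entries at that state are at most $\alpha\zeta$. Each later update averages the leading entry with a target of at least $x_1$. That entry stays above $\alpha\zeta$, and the firms keep charging $p^C$. ∎

### A.2 Schedules as Programs

We define a limit process and then show that schedules approximate it.

*Row $s$* means the entries at state $s$ in all $n$ tables. A *configuration* consists of the current state and, for each row $s$, a *level* $L(s)\in\mathbb R\cup\{-\infty\}$ and coefficients $y^i(s,a)\ge0$. It represents the table $Q^i(s,a)\approx R^{L(s)}y^i(s,a)$ for a large number $R$.

An *instruction* has a read $(\rho,\lambda)$ with $\lambda>0$, and possibly a write $(\ell,\theta)$ with $\ell<0$ and $\theta>0$. Unless specified, $\lambda=1$. At state $s$ the instruction acts as follows.

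- **Read.** The firms draw a profile $p$ independently. Firm $i$ draws uniformly if $L(s)<\rho$, draws with weights $\exp(\lambda y^i(s,\cdot))$ if $L(s)=\rho$, and takes the maximizer of $y^i(s,\cdot)$ if $L(s)>\rho$. A tie in the last case counts as a failure.
- **Write.** If $\ell>L(s)$, the row's coefficients are set to zero and its level becomes $\ell$. If the level now equals $\ell$, then $\theta\pi^i(p)$ is added to $y^i(s,p^i)$ for each $i$. If $\ell<L(s)$, nothing changes.

The state then becomes $p$. A *program* is a finite sequence of instructions. The profile of maximizers in row $s$, when they are unique, is its *content* $w(s)$. The contents form the policy of the configuration. A *lead* is the difference between the two largest coefficients of some $y^i(s,\cdot)$.

A configuration has *home* $C$ if:

- every row has a finite level and a content;
- $C\neq A^n$ is a cycle of its policy; and
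- the rows in $C$ have a common level $H$ that exceeds all other levels.

Write $U=A^n\setminus C$ and $q=|U|/N$. The state is *away* when it lies in $U$. A level is *fresh* if it is below $H$ and above all levels at which rows of $U$ may have been written so far. Only the order of levels matters, so any interval of fresh levels has room for any finite program. We name five instructions.

| Name | Read level | Write | Effect at a state $s\in U$ |
|---|---|---|---|
| reset | $1$ | none | the next state is uniform (also when $s\in C$) |
| scatter | below $H$, above all levels of rows in $U$ | none | the next state is uniform |
| follow | below all levels of rows | none | the next state is $w(s)$ |
| stamp at $\ell$ | as for follow | $(\ell,1)$ | row $s$ keeps its content and has level at least $\ell$ |
| redraw at $\ell$ | as for scatter | $(\ell,1)$ | if $L(s)<\ell$, row $s$ gets a uniform content |

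Except in Lemma 7, all writes are below $H$, and so are all reads other than resets. The home rows therefore never change, and only a reset takes the state out of $C$.

We say that an operation on policies *can be carried out* if, for every $\varepsilon>0$, one program performs it with error probability at most $\varepsilon$ from every configuration with the given home and the given range of levels. Such operations can be composed finitely many times.

**Lemma 1** (Realization). *Let Assumption 1 hold, and let $\mathcal G$ be a set of pairs of a policy and a state. Suppose that, from every configuration with home $\{p^C\}$, a program ends in $\mathcal G$ without failure with probability at least $1-\varepsilon$. Then there are $T$ and a schedule such that, with probability at least $1-2\varepsilon$, $Q_T$ induces a policy $w$ with $(w,p_{T-1})\in\mathcal G$, and the table induces $w$ forever if experimentation stops at $T$.*

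*One schedule serves any family of markets that share the program and on which $\underline\pi$, $1/\bar\pi$, $\Delta$ and all leads are bounded away from zero.*

*Proof.* Precede the program by many pairs (reset, redraw) at increasing levels below its writes. Fix $\ell_*$ below all read and write levels.

Start the schedule with the warm-up of Theorem 1 with $\alpha=R^{\ell_*}$, but replace its last learning rate by $R^H$. This does not affect any price drawn during the warm-up, and the bound of Theorem 1 does not depend on $\alpha$. So, with probability as close to one as we wish, the state is $p^C$, row $p^C$ has been written at level $H$ with content $p^C$, and all other entries are $O(R^{\ell_*})$. Assign level $-\infty$ to the other rows.

Translate each subsequent instruction into $\beta_t=R^\rho/\lambda$ and $\alpha_t=\theta R^\ell$, using $\alpha_t=R^{\ell_*}$ when there is no write. Fix a price history and let $R\to\infty$. All entries are $o(1)$, so (1) adds $\alpha_t(\pi^i(p_t)+o(1))$ to the visited entry. By induction, $R^{-L(s)}Q^i(s,a)\to y^i(s,a)$ in rows of finite level, and the other rows remain $O(R^{\ell_*})$. In a row of finite level,
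$$Q^i(s,a)/\beta_t=\lambda R^{L(s)-\rho}\big(y^i(s,a)+o(1)\big),$$
and in the other rows this ratio tends to zero. Hence the probability of each history without failure converges to its probability in the limit process. There are finitely many histories, and the estimates are uniform under the stated bounds.

With high probability the initial redraws reach every row of $U$, producing a configuration with home $\{p^C\}$. For large $R$, the final table induces the policy of the final configuration, and its entries are below $\underline\pi$. A greedy update averages a leading entry with a target of at least $\underline\pi$, so that entry remains the unique maximizer. ∎

### A.3 Testing a Policy

Fix a home $C$ and consider the policies with the given cycle on $C$. A function $F$ from these policies to $[0,1]$ is *observable* if, for all integers $d\ge1$ and all $\varepsilon>0$, there is a program that writes only at fresh levels and has the following properties. We call it an *attempt*.

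- (O1) From a configuration with policy $w$, it ends away with probability within $\varepsilon$ of $qF(w)^d$.
- (O2) With probability at least $1-\varepsilon$ it has no failure and preserves the policy, even if some rows of $U$ have levels above its writes.

A *probe* is a sequence of instructions that starts with a scatter and contains no reset. Suppose that a probe which starts away always ends away with probability $F$. Then a reset followed by $d$ copies of the probe ends away with probability $qF^d$.

We use one elementary fact repeatedly. Let $f\in(0,1)$, and repeat a trial with success probability $qF^d$ exactly $\lceil f^{-d}\rceil$ times. As $d\to\infty$, the probability of any success tends to zero if $F<f$, and the number of successes tends to infinity in probability if $F>f$. We call this *repetition with threshold $f$*. Errors of at most $f^d/d$ per trial do not affect either conclusion.

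**Lemma 2** (Selection). *Let $F$ be observable and let $f\in(0,1)$ not be a value of $F$. The following operations can be carried out.*

*(a) Keep the policy if $F(w)>f$. Otherwise give all rows of $U$ independent uniform contents.*

*(b) Keep the policy if $F(w)<f$. Otherwise replace it by some policy with $F<f$, provided one exists.*

*Proof.* (a) Let $M=\lceil f^{-d}\rceil$. Allocate fresh levels in the order
$$\text{attempts}<\text{redraws}<\ell_0<\rho_M<\ell_M<\dots<\rho_1<\ell_1 .$$

*Step 1: set a flag.* Make $M$ attempts, and stamp at $\ell_j$ after the $j$th. Call a row of $U$ *flagged* if it receives one of these stamps. By (O2), the policy is preserved with high probability. Until the first flag, (O1) applies. So, with probability tending to one as $d\to\infty$, some row is flagged if and only if $F(w)>f$. Fix a large $d$.

Let probe $j$ be a scatter followed by a read at $\rho_j$. Among the rows of $U$ above $\rho_j$, let $a_j$ have content in $U$ and $b_j$ have content in $C$. Started away, probe $j$ ends away with probability
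$$G_j=\frac{a_j+(|U|-a_j-b_j)q}{N}=q^2+\frac{a_j|C|-b_j|U|}{N^2}.$$
If no row is flagged, then $G_j=q^2$ for all $j$. If the first flag follows attempt $j$, then $a_j+b_j=1$, so $G_j\ne q^2$. The remaining writes are below $\rho_M$ and change no $G_j$.

*Step 2: protect.* For each $j$, repeat the following trial with threshold $q^2+\frac12N^{-2}$: reset, apply probe $j$ a large number $d'$ of times, scatter, and stamp at $\ell_0$. Each success stamps a uniformly chosen row. The numbers $G_j$ and $q^2$ are multiples of $N^{-2}$. So, with high probability, all rows of $U$ end at level at least $\ell_0$ if some $G_j>q^2$, and nothing changes otherwise.

*Step 3: redraw.* Concatenate all $M$ probes into one, which stays away with probability $\prod_jG_j$. Repeat the following trial with threshold $q^{2M}-\frac12N^{-2M}$: reset, apply this probe $d'$ times, scatter, and redraw. Use increasing redraw levels. With high probability the outcome is as follows.

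- If some $G_j>q^2$, every row is above the redraws, and the policy is kept.
- If all $G_j\le q^2$ and one inequality is strict, then $\prod_jG_j\le q^{2M}-N^{-2M}$. No trial succeeds, and the policy is kept.
- If no row is flagged, nothing was protected and every row of $U$ is redrawn. The times and places of the redraws are independent of the contents drawn, so the final contents are independent and uniform.

(b) Run $\lceil f^{-d}\rceil$ rounds at increasing levels, each consisting of an attempt, a scatter and a redraw. Up to negligible error, a round that starts at $w$ has probability $q^2F(w)^d$ of giving a uniform row of $U$ a uniform content, and otherwise keeps the policy.

The successive redraws form an irreducible chain on a finite set of policies, and this chain does not depend on $d$. While $F>f$, the mean wait for a redraw is $o(f^{-d})$ rounds. So $\{F<f\}$ is reached with probability tending to one. Once it is reached, the probability of any further redraw tends to zero. ∎

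### A.4 Learning the Action Values

We use the conditional Borel–Cantelli lemma (Freedman, 1973). For adapted $X_j\in[0,1]$, almost surely the series $\sum X_j$ and $\sum\mathbb E[X_j\mid\text{past}]$ either both converge, or both diverge with the ratio of their partial sums tending to one. Step 2 below adapts the usual argument for asynchronous stochastic approximation (Tsitsiklis, 1994; Ashkenazi-Golan et al., 2026).

**Lemma 3** (Consolidation). *Fix $\gamma>0$, $\bar\delta\in[\max_i\delta_i,1)$ and $K\ge\bar\pi/(1-\bar\delta)$. The schedule of Lemma 1 can be chosen persistent and such that, outside a further event of probability $\varepsilon$, the following holds. If the policy $w$ induced at $T$ is a strict SPE with margin $\gamma$ and experimentation never stops, the firms learn $w$ from time $T$. The uniformity in Lemma 1 is retained when $\gamma,\bar\delta,K$ are common to the family.*

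*Proof.* All entries, targets and true values lie in $[0,K]$. Call $(i,s,w^i(s))$ a *greedy entry*. Put $\sigma=\gamma/4$ and $E=Q-Q_w$.

*Step 1: evaluate $w$.* Before choosing $R$, append $J$ pairs of periods. The first period of a pair is a reset. The second has the temperature of a follow and learning rate $\frac12$.

As $R\to\infty$, the resets are uniform and change entries by $O(R^{\ell_*})$. In the second period the firms play $w(s)$ with probability tending to one. Their greedy entries at $s$ then become at least $\underline\pi/2$, while nongreedy entries remain $o(1)$. So the table keeps inducing $w$. In the limit, the greedy entries $v^i(s)$ start at zero and follow
$$v^i(s)\leftarrow\tfrac12v^i(s)+\tfrac12\big[\pi^i(w(s))+\delta_iv^i(w(s))\big]$$
at independent uniform states $s$. Over any stretch in which all rows are visited, $\|v^i-V^i_w\|_\infty$ is multiplied by at most $(1+\bar\delta)/2$. Take $J$ large and then $R$ large. With high probability, $E\le\bar\delta\sigma$ at all entries and $E\ge-\bar\delta\sigma$ at greedy entries.

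*Step 2: explore forever.* Index the remaining periods by $j\ge j_0$ and set
$$\alpha_j=j^{-3/4},\qquad\beta_j=8nK/\log j.\tag{A2}$$
This schedule is persistent. Every profile has conditional probability at least $N^{-1}j^{-1/8}$ in period $j$. Given the history before $j$, each entry is therefore updated at $j+1$ with probability at least $N^{-2}(j+1)^{-1/4}$.

Fix an entry $(i,s,a)$. Let $a_j=\alpha_j$ if it is updated in period $j$, and $a_j=0$ otherwise. The conditional Borel–Cantelli lemma, applied to every second period, gives $\sum a_j=\infty$ almost surely.

Let $(I_j)$ be the statement that $E_j\le\sigma$ at all entries and $E_j\ge-\sigma$ at greedy entries. Let $D_j$ indicate that some rival of $i$ departs from $w$ in period $j$. Under $(I_j)$, the table induces $w$ with gaps of at least $\gamma/2$. Hence
$$\bar D_j:=\mathbb E[D_j\mid\text{past},p^i_j]\le\eta_j:=nm\,e^{-\gamma/(2\beta_j)},$$
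and the error at the fixed entry satisfies
$$E_{j+1}=(1-a_j)E_j+a_j\xi_j,\qquad|\xi_j|\le\bar\delta\max_{\text{greedy}}|E_j|+KD_j.\tag{A3}$$

The martingale $M_j=\sum_{j_0\le l<j}a_l(D_l-\bar D_l)$ has variance at most $\sum_{l\ge j_0}l^{-3/2}$, so it converges almost surely. The products $\prod_{l<u<j}(1-a_u)$ lie in $[0,1]$ and are nondecreasing in $l$. If $(I_l)$ holds for $j_1\le l<j$, summation by parts therefore gives
$$\sum_{l=j_1}^{j-1}a_lD_l\prod_{l<u<j}(1-a_u)\le\eta_{j_1}+2\sup_{l\ge j_1}|M_l-M_{j_1}|.\tag{A4}$$

Take $j_1=j_0$ large. By Doob's inequality, with high probability the right side of (A4) is at most $(1-\bar\delta)\sigma/K$ for every entry. Iterating (A3) then gives $E_j\le\bar\delta\sigma+(1-\bar\delta)\sigma$, and the matching lower bound at greedy entries. By induction, $(I_j)$ holds for all $j$.

Finally, iterate (A3) from a later time $j_1$, use $\sum a_j=\infty$ and (A4), and let $j_1\to\infty$. This gives $\limsup\|E_j\|_\infty\le\bar\delta\limsup\|E_j\|_\infty$. Hence $E_j\to0$. ∎

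### A.5 Proof of Theorem 2

In this section the home is $\{p^C\}$. For $k\ge2$, let $\mathcal M_k$ consist of the markets satisfying Assumptions 1 and 2 in which:

- $1/k\le\underline\pi\le\bar\pi\le k$ and $\max_i\delta_i\le1-1/k$; and
- any two unequal numbers among the $\pi^i(p)$ and $2\pi^i(p)$ differ by at least $1/k$.

Each market in the theorem lies in $\mathcal M_k$ for all large $k$. Call a policy a *consensus on $z$* if $z\in U$ and every row of $U$ has content $z$.

**Lemma 4** (Consensus). *The following operation can be carried out by programs that do not depend on the market: keep a consensus, and replace any other policy by a consensus on a uniform $z\in U$.*

*Proof.* Consider this probe: scatter, follow, stamp at a fresh level, scatter, follow, and read just below the level of that stamp.

To end away, both scatters must land in $U$, say at $s$ and $s'$. This has probability at most $q^2$. Given such $s$ and $s'$, the probe ends at home if $w(s)$, $w(w(s))$ or $w(s')$ equals $p^C$. Otherwise it ends away with probability $1$ if $w(s')=w(s)$, and with probability $q$ if not.

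The probability $F(w)$ of ending away is thus a multiple of $N^{-3}$. It is at most $q^2$, with equality exactly for a consensus. The probe never changes a content, so $F$ is observable. Apply Lemma 2(a) many times with $f=q^2-\frac12N^{-3}$. None of the probabilities involved depends on profits. ∎

**Lemma 5** (Nash test). *The following operation can be carried out, uniformly over $\mathcal M_k$: replace any policy by a consensus on a strict Nash equilibrium.*

*Proof.* We first show that, if $z$ is not a strict Nash equilibrium, there are $i$ and $a\ne z^i$ with
$$\pi^i(a,z^{-i})\ge\pi^i(z)\quad\text{and}\quad\pi^i(z)\le2x(z)-1/k.\tag{A5}$$
If a firm with the lowest profit has a weakly profitable deviation, take that firm. If not, Assumption 2(ii) gives $\pi^i(z)<2x(z)$ for every $i$, and any firm with a weakly profitable deviation will do.

Let $\Lambda$ be large, and set
$$\lambda=\Big(2-\frac1{2k^2}\Big)\Lambda,\qquad\theta=1+\frac1{2k^2},\qquad M=\lceil2e^{\lambda k}\rceil.$$
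Apply Lemma 4. A *pass* consists of trials $j=0,\dots,M$, where trial $j$ is:

1. Reset, follow, and stamp at a fresh level $\ell$.
2. Read $j$ times with $(\ell,\lambda)$, without writing.
3. Follow, and stamp at a fresh level $\ell'$.
4. Read with $(\ell',\Lambda)$ and write with $(\ell',\theta)$.
5. Apply Lemma 4.

Suppose the trial starts from a consensus on $z$, and write $x=x(z)$. With probability $q$, step 1 leaves the state at $z$ with $y^i(z,a)=\pi^i(z)\mathbf 1\{a=z^i\}$. Otherwise the state is at home. Let $S_j$ be the probability of being away after step 2, starting from $z$. If the state is away, step 3 returns it to $z$ and writes the same coefficients at level $\ell'$. So step 4 takes place at $z$ with probability $qS_j$, and otherwise has no effect.

*The number of tests.* In step 2, the state leaves $z$ with a probability $u\in[\frac12e^{-\lambda x},\,nm\,e^{-\lambda x}]$ per period. From the other rows of $U$ it moves uniformly, and so reaches home with probability $1/N$. Before it reaches home, the mean number of uniform moves and the mean number of stays at $z$ are each at most $N$. A stay has mean length $1/u$, so $\sum_jS_j\le N+N/u$. Also $S_j\ge(1-u)^j$ and $M\ge1/u$. Hence
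$$\frac{e^{\lambda x}}{2nm}\le\sum_{j=0}^MS_j\le4Ne^{\lambda x}.\tag{A6}$$

*The outcome of a test.* Let $p$ be drawn at $z$ in step 4. The content changes exactly when some firm has $p^i\ne z^i$ and $\theta\pi^i(p)>\pi^i(z)$. On $\mathcal M_k$ this inequality is equivalent to $\pi^i(p)\ge\pi^i(z)$, and the resulting leads are at least $1/(2k^3)$. Let $\chi$ be the probability of a change.

If $z$ is a strict Nash equilibrium, a change needs two deviators, so $\chi\le(nm)^2e^{-2\Lambda x}$. By (A6),
$$\chi\sum_jS_j\le4N(nm)^2e^{-\Lambda/(2k^3)}\longrightarrow0\quad\text{as }\Lambda\to\infty.$$
If it is not, the deviation in (A5) gives $\chi\ge N^{-1}e^{-\Lambda(2x-1/k)}$, and
$$\chi\sum_jS_j\ge\frac{e^{\Lambda/(2k)}}{2nmN}\longrightarrow\infty .$$

*Conclusion.* A change destroys the consensus, because $U$ has other rows. Step 5 then draws a new $z$ uniformly, and we make its error negligible after fixing $\Lambda$. So trial $j$ redraws $z$ with probability $qS_j\chi$.

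As $\Lambda\to\infty$, a strict Nash equilibrium survives all remaining trials of a pass with probability tending to one. Any other initial $z$ is redrawn with probability tending to one. By Assumption 2(i), its first replacement is a strict Nash equilibrium with probability at least $1/(N-1)$. Choose the number of passes large, and then $\Lambda$ large. ∎

*Proof of (a).* Apply Lemma 5, and then scatter repeatedly so that the state is at home with high probability. A consensus on $p^*$ with home $\{p^C\}$ is the grim trigger policy. Apart from step 4 above, every write leaves each firm one nonzero coefficient in the row it changes, of size at least $1/k$. So Lemma 1 applies uniformly over $\mathcal M_k$. Take its error to be at most $1/k$.

*Proof of (b).* Use Lemma 3 with $\gamma=1/k$, $\bar\delta=1-1/k$ and $K=k^2$. The profiles $p^*$ and $p^C$ differ in at least two coordinates, since otherwise Assumption 2(i) would give a profitable deviation from $p^*$. Hence, for $s\ne p^C$,
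$$V^i_w(s)-Q^i_w(s,a)=\pi^i(p^*)-\pi^i(a,p^{*,-i}).\tag{A7}$$
At $s=p^C$, the smallest loss from a deviation is $g(p^*)$. So $w$ is a strict SPE with margin $1/k$ for all large $k$.

*Proof of (c).* Choose $a,b$ with $\phi(p^*)<8nKa<8nKb<g(p^*)$. Then $0<a<b<1$. By (A2), (A7) and $Q_j\to Q_w$, the following hold for all large $j$. The conditional probability of leaving $p^C$ is at most $j^{-b}$. The conditional probability of entering $p^C$ from any other state is at least $j^{-a}$.

By the conditional Borel–Cantelli lemma there are $O(J^{1-b})$ exits up to period $J$, and hence $O(J^{1-b})$ entries. By the same lemma, the conditional probabilities of entry sum to $O(J^{1-b})$. The number of periods spent outside $p^C$ is therefore $O(J^{1-b+a})=o(J)$. ∎

### A.6 Proof of Theorem 3

**Lemma 6** (Writing a policy). *Let Assumptions 1 and 3 hold, and let the home $C$ be a cycle of an admissible policy $w^*$. The operation that replaces any policy with this home by $w^*$ can be carried out.*

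*Proof. Step 1: an observable function.* For profiles $z,s$ and real $\kappa,\tau$, let $P(s\mid z;\kappa,\tau)$ be the probability of $s$ when each firm independently draws a price $a$ with weight
$$\exp\big(\kappa\pi^i(z)\mathbf 1\{a=z^i\}+\tau\mu^i(a)\big).$$
Put $\Psi_z(\kappa,\tau)=\sum_{s\in U}P(s\mid z;\kappa,\tau)$.

Fix $B>\bar\pi/\underline\pi$ and a fresh level $\ell$. Repeat $J$ times: reset, then follow with the write $(\ell,BN/J)$. Next repeat $J$ times: reset, then scatter with the write $(\ell,(m+1)N/J)$. By the law of large numbers, as $J\to\infty$ every row $s\in U$ that started below $\ell$ ends at level $\ell$ with
$$y^i(s,a)\to B\pi^i(w(s))\mathbf 1\{a=w^i(s)\}+\mu^i(a)$$
in probability. By the choice of $B$, its content is still $w(s)$. Rows above $\ell$ are unaffected.

Now reset and apply $d$ copies of this probe: scatter, read with $(\ell,\lambda_1)$, and read with $(\ell,\lambda_2)$. For large $J$ this is an attempt. So, for any $\lambda_1,\lambda_2>0$, the following function of $w$ is observable:
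$$F_w(B,\lambda_1,\lambda_2)=\frac1N\sum_{s\in U}\nu_w(s)\,\Psi_{w(s)}(B\lambda_2,\lambda_2),\qquad\nu_w(s)=\sum_{s'\in U}P(s\mid w(s');B\lambda_1,\lambda_1).$$
This formula defines a real analytic function on $\mathbb R^3$, with values in $(0,1)$.

*Step 2: linear independence.* In the symmetric case $C$ consists of profiles with equal prices. So in both cases $U$ is a union of classes, and $\Psi_z$ depends only on the class of $z$. We claim that these functions, one for each class, are linearly independent on every nonempty open subset of $\mathbb R^2$.

By analyticity, a linear relation on such a set holds everywhere. Set $\tau=0$ and let $\kappa\to\infty$. Then
$$P(s\mid z;\kappa,0)=(1+o(1))\exp\Big(-\kappa\sum_{i:\,s^i\ne z^i}\pi^i(z)\Big).$$
Consequently
$$\Psi_z(\kappa,0)=\mathbf 1\{z\in U\}+(c_z+o(1))\,e^{-\kappa\omega(z)},\qquad c_z\ne0,$$
where $\omega(z)>0$ is the minimum of $\sum_{i:s^i\ne z^i}\pi^i(z)$ over the profiles $s$ in whichever of $C$ and $U$ does not contain $z$. By Assumption 3, different classes have different $\omega$. In a linear relation the constant terms must cancel. The remaining term with the smallest $\omega$ then cannot, which proves the claim.

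*Step 3: identification.* Suppose that $w$ agrees with $w^*$ on $C$ and that $F_w\equiv F_{w^*}$. Setting $\lambda_1=0$ gives $\sum_{s\in U}\Psi_{w(s)}=\sum_{s\in U}\Psi_{w^*(s)}$ on an open set. By Step 2, each class occurs equally often among the contents of $U$ under the two policies.

The classes that occur under $w^*$ are single profiles. So each profile occurs equally often, and $\nu_w=\nu_{w^*}=:\nu$. Since $w^*$ is admissible, $\nu$ is constant on each class $O\subseteq U$. Therefore
$$\sum_O\nu(O)\,D_O(B\lambda_2,\lambda_2)=0,\qquad D_O=\sum_{s\in O}\big(\Psi_{w(s)}-\Psi_{w^*(s)}\big).$$

At $B=0$, $\nu(O)$ equals $e^{\lambda_1\mu(O)}$ times a positive factor that does not depend on $O$. The numbers $\mu(O)$ are distinct by Assumption 3. Taking $\lambda_1=0,1,2,\dots$, with one value for each class, gives a Vandermonde matrix up to positive row factors. This matrix is invertible, and remains so for $B$ near zero.

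Hence every $D_O$ vanishes on a nonempty open set. By Step 2, and because $w^*$ is constant on $O$, we get $w=w^*$ on $O$. Thus $w=w^*$.

*Step 4: selection.* For each $w\ne w^*$, the analytic function $F_w-F_{w^*}$ is nonzero on a dense open set. Choose $B>\bar\pi/\underline\pi$ and $\lambda_1,\lambda_2>0$ in the intersection of these finitely many sets. Choose $0<f_-<F_{w^*}<f_+<1$ so that no other policy has its value in $[f_-,f_+]$.

Apply Lemma 2(b) with $f_+$, and then Lemma 2(a) with $f_-$. This keeps $w^*$. From any other policy, the first operation yields either $w^*$ or a policy with $F<f_-$, which the second operation redraws. So $w^*$ is reached with probability at least $N^{-|U|}$. Repeat this pair of operations. ∎

**Lemma 7** (Moving the home). *Let Assumptions 1 and 3 hold. Let the home be $\{h\}$, and let $C'$ be a cyclically ordered set of profiles with $h\notin C'$. In the symmetric case, suppose that $h$ and the profiles in $C'$ have equal prices. Then a program produces a configuration with home $C'$ with probability arbitrarily close to one.*

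*Proof.* By Lemma 6, write the admissible policy that fixes $h$, runs through $C'$, and sends every other state to one element of $C'$. Fix $j\ge1$ and repeat the following round:

1. Reset and follow.
2. Apply the pair (scatter, follow) $j-1$ times.
3. Stamp $|C'|$ times at one level above the current home level.

The level used in step 3 is the next home level. The policy never changes, and after each round the home is $\{h\}$ or $C'$.

If the home is $\{h\}$, it moves to $C'$ exactly when $j$ successive uniform draws avoid $h$. This has probability $(1-1/N)^j$. If the home is $C'$, it moves to $\{h\}$ exactly when $j$ successive uniform draws equal $h$. This has probability $N^{-j}$. As the number of rounds grows, the probability that the home is $\{h\}$ tends to $1/(1+(N-1)^j)$. Since $N\ge4$, this is small for large $j$. ∎

To prove Theorem 3, start with home $\{p^C\}$. If $p^C\notin C$, move the home to $C$ by Lemma 7. If $p^C\in C$, first move it to a profile that $C$ omits, with equal prices in the symmetric case, and then move it to $C$. Write $w$ by Lemma 6, and scatter repeatedly so that the state lies in $C$ with high probability. Lemma 1 gives (a), and Lemma 3 gives (b). ∎

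### A.7 Markets That Satisfy the Assumptions

Let $\pi^i(p)=(p^i-c)D^i(p)$, with all prices above $c$ and with demand positive and symmetric. Suppose that $D^i$ is nondecreasing in rivals' prices, and that total demand is nonincreasing in every price.

To check Assumption 2(ii), take $i\ne j$ and obtain $p'$ from $p$ by setting firm $j$'s price to $p^i$. By symmetry, $D^j(p')=D^i(p')$. If firm $j$'s price has not fallen, then $D^i(p')\ge D^i(p)$. If it has fallen, total demand has not fallen and no third firm's demand has risen. Then $2D^j(p')\ge D^i(p)+D^j(p)>D^i(p)$. In both cases $\pi^j(p')>\frac12\pi^i(p)$.

Logit demand $D^i(p)=v(p^i)/(v_0+\sum_jv(p^j))$, with $v_0>0$ and $v$ positive and strictly decreasing, has these properties. Joint profit is at least $z$ exactly when $\sum_i(p^i-c-z)v(p^i)\ge zv_0$. The left side is separable, so joint profit has a symmetric maximizer. Barring ties it is the only maximizer, and it is then $p^C$.

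Moreover, $\log\pi^i$ has strictly increasing differences, so a pure Nash equilibrium exists (Milgrom and Roberts, 1990). Barring ties it is strict. Every pure equilibrium is symmetric: if $p^i<p^j$, firm $i$ faces higher rival prices than firm $j$, so its best responses cannot be lower than those of $j$. Hence Assumption 2(i) holds unless $p^C$ is itself a Nash equilibrium.
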